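# Rational Alignment Metrics Are Almost Negative Definite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distances between sequences are computed by weighted transducers over the tropical semiring. Exponentiating such a distance gives positive definite kernels at all bandwidths only if it is negative definite, and the edit-distance is not. We study this question for all *alignment metrics*: the finite-valued pseudo-metrics over a finite alphabet that are computed by a tropical transducer and are subadditive under concatenation, up to an additive constant. We prove that, on strings of length at most $n$ and for $n$ large enough, every alignment metric is within a factor $\exp(6\sqrt{\ln n\ln\ln n})$ of a negative definite kernel. We also prove a dichotomy. Either the metric is, up to an additive constant, the absolute difference of the distances to the empty string, or it contains a quasi-isometric copy of the binary edit-distance and no constant factor is possible. The upper bound is an existence result. It depends on finite-state computability: without that assumption, a factor $\Omega(n^{1/3})$ can be necessary.

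## 1 Motivation

Sequences are commonly compared through the cost of their best alignment. When the scoring model has finite memory, this cost is computed by a weighted transducer over the tropical semiring. It is then a *rational kernel* in the sense of Cortes, Haffner, and Mohri [5]. To use such a distance $d$ in a kernel method, one would like $\exp(-td)$ to be positive definite for all $t>0$. This holds exactly when $d$ is negative definite [4]. It was shown in [5] that the edit-distance has this property only over a one-letter alphabet.

This raises two questions for the design of kernels. Can a richer finite-state alignment model avoid the obstruction? If not, how much of its geometry must be given up to obtain a valid kernel?

For the edit-distance itself, the second question has been studied in depth. Ostrovsky and Rabani [11] embedded it into $\ell_1$, whose metric is negative definite, with distortion $\exp(O(\sqrt{\log n\log\log n}))$ on strings of length $n$. A recent preprint [10] shows that this order is optimal for $\ell_1$. Andoni and Krauthgamer [1] proved a lower bound of $\Omega(\log n/\log\log n)$ for all negative definite kernels. There are also general ways to derive positive definite kernels from alignments or distances [8, 12], but they do not come with a comparable multiplicative guarantee.

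The results on the edit-distance do not cover general transducers, which may have cycles of weight zero other than those that copy their input. A single operation of unit cost can then rewrite an arbitrarily long factor, possibly in exponentially many ways. The method of [11] cuts a string recursively into $b$ blocks. It uses the fact that an edit changes few blocks and only shifts the others. An operation that changes every block loses a factor $b$ at each level, and the resulting bound is trivial.

We address both questions for all finite-valued tropical rational pseudo-metrics that are subadditive under concatenation up to an additive constant. This class contains every finite-valued pseudo-metric obtained as the Kleene-closure of a tropical transducer.

- Every such metric is within a factor $\exp(6\sqrt{\ln n\ln\ln n})$ of a negative definite kernel on strings of length at most $n$, once $n$ exceeds a threshold depending on the metric (Theorem 2).
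- None of them is within a constant factor of a negative definite kernel, unless it essentially compares a single number attached to each string (Theorem 3).

We borrow the recursion on blocks and shifted windows from [11]. Two further ingredients handle the cycles of weight zero. First, the triangle inequality forces strings related by such cycles to have intersecting lists of polynomial size (Proposition 1). Second, for negative definite kernels, intersecting lists can replace equal blocks at a polylogarithmic cost (Proposition 2).

## 2 Preliminaries

This section fixes the notation and states the known results that we use.

The alphabet $\Sigma$ is finite, $\epsilon$ is the empty string, and $d_e$ is the edit-distance with unit costs. The *positions* of a string $x$ are $0,\ldots,|x|$. For $p\le q$, we write $x[p,q]=x_{p+1}\cdots x_q$.

A *tropical transducer* $T$ has finitely many states and finitely many transitions. Each transition carries a label in $(\Sigma\cup\{\epsilon\})^2$ and a real weight. Initial and final states also carry real weights. The value $[\![T]\!](x,y)$ is the least total weight of an accepting path labeled $(x,y)$. Unless it is called accepting, a path may join any two states.

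**Definition 1.** A symmetric function $N:X\times X\to\mathbb R$ is *negative definite symmetric* (NDS) if $\sum_{i,j}a_ia_jN(x_i,x_j)\le0$ for all finite families with $\sum_i a_i=0$. The *distortion* of a finite pseudo-metric space $(X,d)$ is the least $D\ge1$ such that $d\le N\le Dd$ for some NDS kernel $N$. For $d$ defined on $\Sigma^*$, we denote by $\Delta_d(n)$ the distortion of $(\Sigma^{\le n},d)$.

By Schoenberg's theorems [4], the NDS kernels vanishing on the diagonal are those of the form $\|F(x)-F(y)\|_2^2$, with $F$ taking values in a Hilbert space. Also, $N$ is NDS if and only if $\exp(-tN)$ is positive definite symmetric (PDS) for all $t>0$.

**Theorem 1 ([1, 10]).** Over the alphabet $\{0,1\}$, $\Delta_{d_e}(n)=\Omega(\log n/\log\log n)$. Every embedding of $(\{0,1\}^{\le n},d_e)$ into $\ell_1$ has distortion $\exp(\Omega(\sqrt{\log n\log\log n}))$.

For functions $\alpha,\phi$ on $X\times X$, write $\alpha[\phi]=\sum_{x,y}\alpha(x,y)\phi(x,y)$. A pair $(\alpha,\beta)$ of symmetric non-negative functions vanishing on the diagonal is *admissible* if, for all $f:X\to\mathbb R$,

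$$\sum_{x,y}\beta(x,y)(f(x)-f(y))^2\le\sum_{x,y}\alpha(x,y)(f(x)-f(y))^2. \tag{1}$$

Taking for $f$ the indicator of a point gives

$$\sum_y\beta(x,y)\le\sum_y\alpha(x,y)\quad\text{for all }x. \tag{2}$$

The next lemma is the duality of Linial, London, and Rabinovich [7].

**Lemma 1.** Let $(X,d)$ be a finite metric space and $D\ge1$. If $\beta[d]\le D\,\alpha[d]$ for all admissible pairs, then the distortion of $(X,d)$ is at most $D$.

*Proof.* The NDS kernels vanishing on the diagonal form a closed convex cone. Suppose that it misses the compact convex set of symmetric functions $N$ with $d\le N\le Dd$. Then some linear form is non-negative on the cone and negative on this set. Write it as $\alpha-\beta$, where $\alpha,\beta\ge0$ are symmetric, vanish on the diagonal, and have disjoint supports. This pair is admissible. Taking $N=Dd$ on the support of $\alpha$ and $N=d$ elsewhere gives $D\alpha[d]<\beta[d]$. $\square$

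## 3 Alignment Metrics - Definition

**Definition 2.** An *alignment metric* is a pseudo-metric $d:\Sigma^*\times\Sigma^*\to[0,\infty)$ such that $d=[\![T]\!]$ for some tropical transducer $T$ and, for some constant $c_0\ge 0$ and all strings,

$$d(xx',yy')\le d(x,y)+d(x',y')+c_0. \tag{3}$$

The *norm* of a string is $\|x\|=d(x,\epsilon)$.

Condition (3) says that two alignments can be placed end to end. It holds with $c_0=0$ when $T$ is a Kleene-closure, as for the edit-distance. It also holds when $T$ is strongly connected and $d=O(d_e)$. Indeed, two optimal paths can then be joined by a path of bounded length, whose label is removed at bounded cost.

Here are two examples that are not within a constant factor of $d_e$.

- *Run compression.* Let $f$ replace each maximal run of a letter by one copy of that letter. Then $d_e(f(x),f(y))$ is an alignment metric with $c_0=2$.
- *Polarity reversals.* Over $\{0,1\}$, take two states $0$ and $1$, with $0$ initial and final. In state $s$, the label $(a,a+s\bmod2)$ has weight $0$. The other substitutions, the insertions, and the deletions have weight $1$. Changing state has weight $1/2$ and label $(\epsilon,\epsilon)$. The triangle inequality follows by composing two paths and adding their states modulo $2$. Complementing a factor of any length costs at most $1$.

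## 4 Theoretical Results on Alignment Metrics

We fix an alignment metric $d$ and a transducer $T$ computing it, in which every state lies on an accepting path. Implied constants may depend on $d$ and $T$. Multiplying $d$ by a positive number affects none of our conclusions.

### 4.1 General Properties

Call a transition *free* if it lies on a cycle of total weight zero, and *costly* otherwise. A path is free if all its transitions are.

**Lemma 2.** After rescaling $d$, there is a constant $c\ge1$ with the following properties.

1. All non-zero values of $d$ are at least $1$, and $d\le c\,d_e$.
2. $\big|\,\|uv\|-\|u\|-\|v\|\,\big|\le c$ for all $u,v$.
3. Let $u,v$ be factors of one string. Let $e$ be the factor between their left ends and $e'$ the factor between their right ends. Then $d(u,v)\le\|e\|+\|e'\|+c$.
4. If $(u,v)$ labels a path with $k$ costly transitions, then $d(u,v)\le c(k+1)$.
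5. Every pair $(x,y)$ labels a path with at most $c(d(x,y)+1)$ costly transitions.

*Proof.* By (3), a single edit moves a string by $O(1)$. Thus $d=O(d_e)$ by the triangle inequality.

Since $d\ge0$, there is no cycle of negative weight. Let $\delta(q)$ be the least weight of a path ending at $q$, and add $\delta(p)-\delta(q)$ to the weight of each transition from $p$ to $q$. The new weights are non-negative. The weight of a cycle is unchanged, and that of a path changes by a quantity depending only on its endpoints. Hence $d$ takes finitely many values in $[0,1]$, and rescaling gives (1).

Any path extends to an accepting path by $O(1)$ transitions, which change its label by $O(1)$ edits. So a path of weight $w$ labeled $(u,v)$ satisfies $d(u,v)\le w+O(1)$. Conversely, every $(x,y)$ labels a path of weight at most $d(x,y)+O(1)$. Cutting such a path for $(uv,\epsilon)$ gives $\|u\|+\|v\|\le\|uv\|+O(1)$. The other half of (2) follows from subadditivity. So does (3), by comparing $u$ and $v$ with the shortest factor covering both.

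Free transitions now have weight zero, which gives (4). A path of weight $w$ has $O(w)$ transitions of positive weight. Between these, each costly transition enters a new strongly connected component of the graph of zero-weight transitions. This gives (5). $\square$

### 4.2 Cycles of Weight Zero

Free paths can relate one string to exponentially many others, and the relation they define need not be transitive. The triangle inequality nevertheless restricts this relation.

**Proposition 1.** For each $n\ge1$, one can assign to every $u\in\Sigma^{\le n}$ a set $\Lambda(u)\subseteq\Sigma^{\le n}$ containing $u$ such that:

1. $\Lambda(u)$ has $O(n^2)$ elements, all within distance $3c$ of $u$;
2. $\Lambda(u)\cap\Lambda(v)\neq\emptyset$ whenever $(u,v)$ labels a free path.

*Proof.* Let $p,q$ be states with a free path from $p$ to $q$. There is then a free path from $q$ to $p$. Fix one, with label $(z,z')$. Form a bipartite graph $G_{pq}$ on two copies of $\Sigma^{\le n}$, whose edges are the labels of the free paths from $p$ to $q$. For each edge $(u,v)$ and each $m$, Lemma 2(4) gives

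$$d\big((uz)^m,(vz')^m\big)\le c.$$

Fix a connected component containing an edge, and a left vertex $u_0$ in it. Let $u$ be any left vertex of this component. By the triangle inequality, $d((uz)^m,(u_0z)^m)$ is bounded independently of $m$. By Lemma 2(5), this pair labels a path whose number of costly transitions is also bounded independently of $m$.

Consider disjoint subpaths reading the $m$ copies of $u$. Their outputs have total length at most $m|u_0z|$, so at least half of them have length at most $2|u_0z|$. For large $m$, one subpath with such a short output is free. Thus $u$ is within distance $c$ of a factor of a power of $u_0z$ of length at most $2|u_0z|$.

There are $O(n^2)$ such factors. The left vertices of the component therefore split into $O(n^2)$ classes of diameter at most $2c$. Choose a representative in each class.

Do this for all such components and all $p,q$. Let $\Lambda(u)$ consist of $u$ and of the representatives that are within distance $3c$ of $u$ and come from a component containing a copy of $u$. There are $O(1)$ such components, so (1) holds. If $(u,v)$ is an edge of $G_{pq}$, the representative of the class of $u$ is within $2c$ of $u$ and within $3c$ of $v$. This gives (2). $\square$

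### 4.3 A General Inequality for Lists

The result of this section applies to arbitrary finite metric spaces.

**Definition 3.** A *list system* of depth $J\ge1$ and size $m$ on $X$ assigns to each $x$ finite sets $S^0(x)\subseteq\cdots\subseteq S^J(x)$ with $1\le|S^0(x)|\le m$. An ordered pair $(x,y)$ is *linked* if

$$S^0(x)\cap S^0(y)\ne\emptyset\quad\text{and}\quad S^j(x)\subseteq S^{j+1}(y)\ \text{ for all }j<J.$$

It is *separated* if $S^J(x)\cap S^J(y)=\emptyset$.

Every pair $(x,x)$ is linked. Only the innermost list is required to be small.

**Proposition 2.** Let $(X,d)$ be a finite metric space whose non-zero distances are at least $1$. Consider $b$ random list systems of depth $J$ and size $m$. Assume that, for all $x\ne y$, the expected number of systems in which $(x,y)$ is not linked is at most $\kappa\,d(x,y)$. Let $\sigma(x,y)$ be the expected number in which it is separated. Then every admissible pair satisfies

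$$\beta[\sigma]\le\ln(2^{J+1}m)\,\big(J(J+1)\kappa+4b\,2^{-J}\big)\,\alpha[d].$$

The proof runs a reversible Markov chain, as in Ball's theory of Markov type [3]. Its use of return probabilities is related to the small-set argument of Arora, Barak, and Steurer [2].

*Proof.* Put $\pi(x)=2\sum_y\alpha(x,y)$. By (2), we may discard the points where $\pi$ vanishes, and assume that some point remains. Put

$$\Pi=\sum_x\pi(x)\le2\alpha[d],\qquad H=2^J,\qquad L=\ln(2Hm).$$

Let $P(x,x)=1/2$ and $P(x,y)=\alpha(x,y)/\pi(x)$ for $y\neq x$. This Markov operator is self-adjoint and positive semidefinite on $\ell_2(\pi)$. Let $X_0,\ldots,X_H$ be the stationary chain, independent of the lists.

Fix one list system and one outcome of its randomness. Define

$$V(x)=\frac1{\pi(x)}\sum_{y:\ (x,y)\text{ separated}}\beta(x,y).$$

By (2), $0\le V\le1/2$. For an interval $I=[s,t]$ with integer endpoints, put

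$$\Theta(I)=\sum_{\tau=s}^{t-1}\frac{V(X_\tau)+V(X_{\tau+1})}2.$$

Call a dyadic subinterval of $[0,H]$ *clean* if $(X_s,X_t)$ is linked for each of its dyadic subintervals $[s,t]$, itself included. We first show that every dyadic interval $I$ satisfies

$$\mathbb E\big[\mathbf 1_{I\text{ clean}}\,e^{\Theta(I)}\big]\le m. \tag{4}$$

For a list element $w$, let $A_w=\{x:w\in S^0(x)\}$ and $C_w=\{x:w\in S^J(x)\}$. A point separated from a point of $C_w$ lies outside $C_w$. Hence, for $f$ supported in $C_w$, (1) gives

$$\langle f,f-Pf\rangle_\pi=\frac12\sum_{x,y}\alpha(x,y)(f(x)-f(y))^2\ge\langle f,Vf\rangle_\pi.$$

It follows that $\langle f,Pf\rangle_\pi\le\langle f,e^{-V}f\rangle_\pi$. Let $E_w$ denote multiplication by $\mathbf 1_{C_w}e^{V/2}$. Then $M_w=E_wPE_w$ is positive semidefinite and has norm at most $1$.

By stationarity, we may take $I=[0,t]$. If $I$ is clean, then $X_0,X_t\in A_w$ for some $w$. Each $[0,\tau]\subseteq I$ is a union of at most $J$ consecutive dyadic intervals. So the inclusions of Definition 3 give $X_\tau\in C_w$ for all $\tau\le t$. The left side of (4) is therefore at most

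$$\frac1\Pi\sum_w\langle\mathbf 1_{A_w},M_w^t\mathbf 1_{A_w}\rangle_\pi\le\frac1\Pi\sum_w\pi(A_w)\le m.$$

This proves (4). There are fewer than $2H$ dyadic intervals, and $\max(z,0)\le e^z$. Thus

$$\mathbb E\sum_{I\text{ clean}}\max(\Theta(I)-L,0)\le2Hm\,e^{-L}=1. \tag{5}$$

Let $Y$ be the number of dyadic intervals $[s,t]$ for which $(X_s,X_t)$ is not linked. Starting from $[0,H]$, bisect every interval that is neither clean nor of length $1$. Each bisected interval contains one of these $Y$ intervals, and each of those lies in at most $J$ dyadic intervals of length at least $2$. The resulting partition thus has at most $1+JY$ parts. On the parts of length $1$, $\Theta\le1/2\le L$. By (5),

$$H\,\mathbb EV(X_0)=\mathbb E\,\Theta([0,H])\le L(1+J\,\mathbb EY)+1\le L(2+J\,\mathbb EY).$$

Sum this over the $b$ systems and average over their randomness. The left side becomes $H\beta[\sigma]/\Pi$. The triangle inequality gives $\mathbb E\,d(X_0,X_t)\le t\,\alpha[d]/\Pi$. So each of the $J+1$ dyadic lengths contributes at most $H\kappa\,\alpha[d]/\Pi$ to the sum of the $\mathbb EY$. Multiplying by $\Pi/H$ ends the proof. $\square$

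### 4.4 Approximation by Negative Definite Kernels

**Theorem 2.** For every alignment metric $d$, there is $n_0$ such that for all $n\ge n_0$,

$$\Delta_d(n)\le\exp\big(6\sqrt{\ln n\,\ln\ln n}\big).$$

*Proof.* Let $n$ be large, and put

$$J=\lceil3\log_2n\rceil,\qquad b=\big\lceil\exp(3\sqrt{\ln n\ln\ln n})\big\rceil,\qquad\nu_0=2cb(J+2).$$

We may assume $J\ge6$ and $2^J\ge\max\{(n+1)^2,cn\}$. Let $D(\nu)$ be the distortion of the set of strings of length at most $n$ and norm at most $\nu$. Then $\Delta_d(n)=D(cn)$. For $\nu\le\nu_0$, the NDS kernel $2\nu_0\mathbf 1_{d>0}$ gives $D(\nu)\le2\nu_0$. We will prove that, for $\nu_0<\nu\le cn$,

$$D(\nu)\le O(J^7)\,\big(D(3\nu/b)+b\big). \tag{6}$$

Write $D=D(3\nu/b)$. Let $F$ map the strings of length at most $n$ and norm at most $3\nu/b$ to a Euclidean space, with

$$d(u,v)\le\|F(u)-F(v)\|_2^2\le D\,d(u,v).$$

Among the strings of length at most $n$ and norm at most $\nu$, keep one from each class of the relation $d=0$. It suffices to bound the distortion of the resulting metric space $X$.

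*Blocks and windows.* Put $t_i=i\nu/b$. A position $p$ of $x$ is *$\rho$-close* to $t$ if

$$\big|\,\|x[0,p]\|-t\,\big|\le\rho,\qquad\text{or}\qquad p=|x|\ \text{ and }\ \|x\|\le t+\rho.$$

For $1\le i\le b$, let $W_i(x,\rho)$ be the set of factors $x[p,q]$ such that $p$ is $\rho$-close to $t_{i-1}$ and $q$ is $\rho$-close to $t_i$. We call them *windows*. Counted with their positions, there are at most $2^J$ of them.

For $i<b$, let $p_i$ be the first position with $\|x[0,p_i]\|\ge t_i$, or $|x|$ if there is none. Let $p_b=|x|$. The *blocks* $x^i=x[p_{i-1},p_i]$ satisfy $x=x^1\cdots x^b$. By Lemma 2(1), $x^i\in W_i(x,c)$.

A *scale* is a number $r=2^lc$ with $l\ge1$ an integer and $(J+2)r\le\nu/b$. There are between $1$ and $J$ scales. Fix one, and put $R=(J+1)r$, so that $R+c\le\nu/b$. Lemma 2(2) and 2(3) give the following facts.

- (a) Every window in $W_i(x,R)$ has norm at most $\nu/b+2R+c\le3\nu/b$.
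- (b) If the letter $x_l$ lies in such a window, then $t_{i-2}\le\|x[0,l]\|\le t_{i+1}$. For a given $l$, this happens for at most four values of $i$.
- (c) Two windows in $W_i(x,R)$ are within distance $4R+3c\le5Jr$.

By (c), if $d(x^i,y^i)\ge12Jr$, then

$$d(u,v)\ge2Jr\quad\text{for all }u\in W_i(x,R),\ v\in W_i(y,R). \tag{7}$$

*Windows of nearby strings.* Call distinct $x,y\in X$ *near* if $d(x,y)\le r/(6c^2)$. For such a pair, fix a path labeled $(x,y)$ with at most $2c\,d(x,y)$ costly transitions. Cut it into consecutive sections, one for each letter of $x$. Let $\varphi(p)$ be the length of the output of the first $p$ sections, with $\varphi(|x|)=|y|$ also when $x$ is empty. By Lemma 2(4),

$$d\big(x[0,p],y[0,\varphi(p)]\big)\le3c^2d(x,y)\le r/2.$$

So if $p$ is $\rho$-close to $t$ in $x$, then $\varphi(p)$ is $(\rho+r/2)$-close to $t$ in $y$. Each window $x[p,q]\in W_i(x,\rho)$ thus has a *partner*

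$$y[\varphi(p),\varphi(q)]\in W_i(y,\rho+r/2).$$

In particular, the partner of $x^i$ lies in $W_i(y,r)$.

Let $k_i$ be the number of costly transitions in the sections of the letters covered by $W_i(x,R)$. A window of $W_i(x,R)$ and its partner label a path with at most $k_i$ costly transitions. By (b),

$$\sum_i k_i\le8c\,d(x,y). \tag{8}$$

*Lists.* Put $\theta=r/(64cJ^2D)$. We define one list system $S_i$ for each $i$, distinguishing two cases.

Suppose first that $\theta<2$. Let $S_i^0(x)$ be the union of the sets $\Lambda(u)$ of Proposition 1 over $u\in W_i(x,r)$. For $1\le j\le J$, let $S_i^j(x)$ be the set of strings of $\Sigma^{\le n}$ within distance $(j+3)c$ of a window in $W_i(x,(j+1)r)$.

If $x,y$ are near and $k_i=0$, then $(x,y)$ is linked. Indeed, Proposition 1, applied to $x^i$ and its partner, gives a common element. The inclusions hold because every window is within distance $c$ of its partner. By (8), a near pair fails to be linked in at most $8c\,d(x,y)\le16c\,d(x,y)/\theta$ systems. If (7) holds, the pair is separated in $S_i$, since $2(J+3)c<2Jr$.

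Suppose now that $\theta\ge2$. We use rounded Gaussian projections, as in [6]. Let $G$ be a matrix with $3J$ rows and independent standard Gaussian entries, and put $\zeta(u)=\sqrt{8J/r}\;GF(u)$. Define

$$S_i^j(x)=\big\{z\in\mathbb Z^{3J}:\ \|z-\zeta(u)\|_\infty\le j+1\text{ for some }u\in W_i(x,(j+1)r)\big\}.$$

Let $x,y$ be near, with $k_i+1\le\theta$. For a window $u\in W_i(x,Jr)$ with partner $v$, each coordinate of $\zeta(u)-\zeta(v)$ has variance at most

$$(8J/r)\,Dc(k_i+1)\le1/(8J).$$

Except with probability $2^J\cdot3J\cdot2e^{-4J}\le2^{-J}$, all these coordinates, for all these windows, lie in $[-1,1]$. The pair is then linked. The inclusions are immediate, and the innermost lists meet because two reals at distance at most $1$ are both within $1$ of some integer. The remaining indices have $k_i>\theta/2$. By (8), there are at most $16c\,d(x,y)/\theta$ of them.

If (7) holds, each coordinate of each difference $\zeta(u)-\zeta(v)$ has standard deviation at least $4J$. It lies in $[-2(J+1),2(J+1)]$ with probability at most $1/2$. So the pair is separated in $S_i$ with probability at least $1-2^{2J}2^{-3J}\ge1/2$.

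In both cases, the lists have size $m$ with $\ln m=O(J)$. A pair of distinct strings that is not near fails to be linked in at most $b\le6c^2b\,d(x,y)/r$ systems. Since $r\le2^J$, Proposition 2 applies with

$$\kappa=O(1/\theta+b/r)=O\big((J^2D+b)/r\big).$$

Let $\mu_r(x,y)$ be the number of $i$ with $d(x^i,y^i)\ge12Jr$. We have shown that $\mu_r\le2\sigma$. Hence every admissible pair satisfies

$$r\,\beta[\mu_r]\le O(J^3)\,(J^2D+b)\,\alpha[d]. \tag{9}$$

*Summation over scales.* By (a), $d(x^i,y^i)\le6\nu/b$. The largest scale exceeds $\nu/(2b(J+2))$. Thus either $d(x^i,y^i)<24cJ$, or $12Jr\le d(x^i,y^i)\le24Jr$ for some scale $r$. By (3),

$$d(x,y)\le bc_0+\sum_i d(x^i,y^i)\le O(bJ)+24J\sum_r r\,\mu_r(x,y).$$

By (2), $\beta[1]\le\alpha[1]\le\alpha[d]$. Summing (9) over at most $J$ scales therefore gives $\beta[d]\le O(J^7)(D+b)\,\alpha[d]$. Lemma 1 yields (6).

Starting from $\nu=cn$, at most $1+\ln(cn)/\ln(b/3)$ applications of (6) reach the range $\nu\le\nu_0$. Hence

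$$\ln\Delta_d(n)\le\ln b+O(\ln J)+\frac{(7\ln J+O(1))\ln(cn)}{\ln(b/3)}=\Big(3+\frac73+o(1)\Big)\sqrt{\ln n\ln\ln n},$$

which proves the theorem. $\square$

**Corollary 1.** Let $d$ be an alignment metric, let $n\ge n_0$, and put $D=\exp(6\sqrt{\ln n\ln\ln n})$. For every $t>0$, there is a PDS kernel $K_t$ on $\Sigma^{\le n}$ with

$$e^{-tD\,d(x,y)}\le K_t(x,y)\le e^{-t\,d(x,y)}.$$

*Proof.* Take $K_t=\exp(-tN)$, with $N$ given by Theorem 2. $\square$

## 5 Relationship with Other Distances Between Strings

We now determine when the loss in Theorem 2 can be made constant. We then show that the theorem fails without a transducer.

### 5.1 Edit-Distance

Over one letter, the edit-distance is a difference of lengths and is NDS. Over two letters, it is not NDS [5]. These two cases model all alignment metrics.

**Theorem 3.** Every alignment metric $d$ satisfies exactly one of the following.

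1. $d(x,y)=\big|\,\|x\|-\|y\|\,\big|+O(1)$ for all $x,y$. In this case, $\Delta_d(n)$ is bounded.
2. There are a morphism $h:\{0,1\}^*\to\Sigma^*$ and a constant $C$ such that, for all $x,y$,
$$d_e(x,y)/C-C\le d(h(x),h(y))\le C\,d_e(x,y).$$
In this case, $\Delta_d(n)=\Omega(\log n/\log\log n)$, and embedding $(\Sigma^{\le n},d)$ into $\ell_1$ requires distortion $\exp(\Omega(\sqrt{\log n\log\log n}))$.

*Proof.* We begin with the consequences for distortion, which also show that the cases exclude each other. In case (1), the kernel $\big|\|x\|-\|y\|\big|+C'\mathbf 1_{d(x,y)>0}$ is NDS. For a suitable $C'$, it lies between $d$ and $(1+C')d$.

In case (2), let $N$ be NDS with $d\le N\le Dd$ on $\Sigma^{\le n}$. Then $N(h(x),h(y))+\mathbf 1_{x\ne y}$ is NDS on the binary strings of length at most $n/\max_a|h(a)|$. It lies between $\Omega(d_e)$ and $O(D)d_e$, so Theorem 1 applies. The same argument works for $\ell_1$.

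It remains to show that one of the cases occurs. If the norm is bounded, (1) holds. Otherwise, choose $u$ with $\|u\|\ge c+1$. By Lemma 2(2), $\|u^m\|\to\infty$. Let $\Phi$ be the set of factors of powers of $u$.

Suppose that every string is within distance $c$ of an element of $\Phi$. Then every string is within $O(1)$ of a power of $u$. For $m\le m'$,

$$d(u^m,u^{m'})\le\|u^{m'-m}\|+c\le\|u^{m'}\|-\|u^m\|+2c.$$

Since $d(x,y)\ge\big|\|x\|-\|y\|\big|$ always holds, this gives (1).

Otherwise, choose $v$ at distance greater than $c$ from every element of $\Phi$, and put $E=2\|v\|+6c$. The sequence $\|vu^m\|$ tends to infinity with bounded increments. We can therefore choose $h(0)=vu^{m_0}$ and $h(1)=vu^{m_1}$ whose norms $g_0,g_1$ satisfy

$$g_0>E,\qquad g_0+E<g_1<2g_0-c-E.$$

If $|z|\ge2$, then $\|h(z)\|\ge2g_0-c$. So, for every letter $a\in\{0,1\}$ and every binary string $z$,

$$\big|\,\|h(a)\|-\|h(z)\|\,\big|\le E\quad\Longrightarrow\quad z=a. \tag{10}$$

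The upper bound in (2) follows from $d\le c\,d_e$. For the lower bound, take a path labeled $(h(x)v,h(y)v)$ with $k=O(d(h(x),h(y))+1)$ costly transitions. Cut it into sections, one for each input letter. In each of the two strings, mark the copy of $v$ that starts each code word, and the final copy. Number the marked copies from $1$.

Suppose that the $l$-th marked copy in $h(x)v$ is read by a free subpath, with output $o_l$. Then $d(v,o_l)\le c$, so $o_l\notin\Phi$. Hence $o_l$ overlaps a marked copy in $h(y)v$. Let $\gamma(l)$ be the first such copy. The function $\gamma$ is non-decreasing on its domain. The factor between the left end of $o_l$ and the left end of copy $\gamma(l)$ is a prefix of $o_l$ or of $v$. Its norm is thus at most $\|v\|+2c$.

Call $l$ *safe* if the entire factor $h(x_l)v$ is read by a free subpath. All but $2k$ indices are safe. For a safe $l$, the output of $h(x_l)$ extends from the left end of $o_l$ to the left end of $o_{l+1}$. By Lemma 2(3) and 2(4),

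$$d\big(h(x_l),\,h(y_{\gamma(l)}\cdots y_{\gamma(l+1)-1})\big)\le E.$$

By (10), $\gamma(l+1)=\gamma(l)+1$ and $y_{\gamma(l)}=x_l$. So $\gamma$ is strictly increasing on the safe indices, and $x,y$ have a common subsequence of length at least $|x|-2k$.

Exchanging $x$ and $y$ gives the analogous bound in terms of $|y|$. Deleting from both strings the letters outside a longest common subsequence gives $d_e(x,y)=O(d(h(x),h(y))+1)$. $\square$

**Corollary 2.** If $d$ is an alignment metric and $\exp(-td)$ is PDS on $\Sigma^*$ for all $t>0$, then $d(x,y)=\big|\|x\|-\|y\|\big|+O(1)$.

*Proof.* The kernel $d$ is NDS, so $\Delta_d(n)=1$ for all $n$. This excludes case (2). $\square$

### 5.2 Fréchet Distance

Associate with a binary string $x$ the lattice path $z_x(0),\ldots,z_x(|x|)$, where $z_x(p)\in\mathbb Z^2$ counts the zeros and the ones of $x[0,p]$. Let $d_F(x,y)$ be the discrete Fréchet distance between these paths. It is the minimum of $\max\|z_x(p)-z_y(q)\|_1$ over all sequences of pairs $(p,q)$ from $(0,0)$ to $(|x|,|y|)$ in which each coordinate increases by $0$ or $1$ at each step.

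This is a metric. Concatenating two such sequences shows that it satisfies (3) with $c_0=0$. It therefore meets every requirement of Definition 2 that does not involve the transducer.

**Proposition 3.** $\Delta_{d_F}(n)=\Omega(n^{1/3})$.

*Proof.* We use a Fourier argument on a discrete torus, of the kind used for metric cotype [9]. Let $m=k^2$. For $s\in\mathbb Z_{2k}$, let $|s|\in[0,k]$ be its circular distance to $0$. Encode $t\in\mathbb Z_{2k}^m$ by the following string of length $2k^3$:

$$\prod_{j=1}^m0^{|t_j|}\,1^k\,0^{k-|t_j|}.$$

Start from a uniformly random $t$. A *short step* independently adds $0$, $1$, or $-1$ to each coordinate, with probabilities $1/2$, $1/4$, $1/4$. It moves the string by at most $2$.

A *long step* adds $k$ to one uniformly chosen coordinate $j$. It moves the string by at least $\big|k-2|t_j|\big|$. Indeed, in the $j$-th factor, the corner ending the longer initial run of zeros is at least that far from the other path. So a long step moves the string by $\Omega(k)$ on average.

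Consider a character of the torus with $s$ non-zero frequencies. Its eigenvalue for the long step is at least $1-2s/m$. Its eigenvalue for the short step is at most $(1-1/k^2)^s\le1-s/(2m)$. By Parseval's identity, an NDS kernel $N$ vanishing on the diagonal has mean on long steps at most four times its mean on short steps. If $d_F\le N\le Dd_F$, this gives $\Omega(k)\le8D$. $\square$

## 6 Conclusion

Among finite-state metrics compatible with concatenation, richer alignment models do not restore negative definiteness. Each one either compares norms, up to an additive constant, or contains the edit-distance. On the other hand, all of them are within a subpolynomial factor of a negative definite kernel, with an exponent that does not depend on the transducer.

Three questions remain open. The kernels of Theorem 2 are obtained by duality and depend on $n$, and we have not shown that they can be computed efficiently. The bounds on $\Delta_d(n)$ in Theorems 2 and 3 do not match, although a version of Theorem 2 for $\ell_1$ would be tight up to the constant in the exponent. Finally, we do not know whether Theorem 2 holds for tropical rational metrics that do not satisfy (3).
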